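\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}

\title{A Pointwise Proof of the Chapman-Robbins \\ Privacy Bound for Linear MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measurement noise can conceal the time at which the input to a cyber-physical system changes. For step inputs to linear time-invariant systems with nonsingular white Gaussian measurement noise, Alisic, Molinari, Par\'e, and Sandberg gave a lower bound on the variance of any estimator of that time. Here, their bound is proved in full, for arbitrary bias, by integrating one pointwise inequality. The inequality follows from the parallelogram law and $2xy\leq x^2+y^2$. The proof does not invoke the Chapman-Robbins inequality, form a likelihood ratio, or compute a divergence. It also applies to independent non-Gaussian noise whose negative log-density is smooth with Hessian bounded above, with the Hessian bound in place of the inverse covariance.
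\end{abstract}

\section{Introduction}

Buildings, factories and power grids are operated through sensors, and an eavesdropper who reads these sensors learns something about the people who use the system. When a resident enters a room, for example, the temperature and CO$_2$ readings respond as they would to a step input. The time of the step is then the private information.

Noise in the readings offers some protection, which can be quantified through differential privacy~\cite{leny} or Fisher information~\cite{farokhi}. Alisic, Molinari, Par\'e, and Sandberg quantify it by the variance of the estimated change time. They bounded this variance from below, first for systems with one input and one output~\cite{siso}, and then for multiple-input-multiple-output (MIMO) systems~\cite[Theorem~1]{mimo}. The latter bound is the main theorem of~\cite{mimo}, and it underlies the analysis of private input directions given there.

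The proofs in~\cite{siso,mimo} have two stages. First, the inequality of Hammersley~\cite{hammersley} and Chapman and Robbins~\cite{chapman} is quoted, which bounds the variance in terms of a $\chi^2$-divergence. Second, the divergence is computed by expanding the log-likelihoods of the output sequence. The shortest earlier argument known to us has the same two stages in textbook form. The first is proved by the Cauchy-Schwarz inequality~\cite[Appendix~A]{guo} or by a variational formula~\cite[Chapter~29]{pw}, and the second is a Gaussian integral. Later uses of the Gaussian bound, for neural networks~\cite{chaudhuri} and for robust estimation~\cite{iverson}, also pass through the divergence.

In this paper, we replace the two stages with one. The idea is to consider three densities: those of the output under two change times, and a third one obtained by applying the same translation once more. The middle density is a constant times the geometric mean of the other two. The inequality of arithmetic and geometric means, integrated once, then gives the theorem. The ingredients are classical. In particular, testing with an affine function of the estimator is taken from the variational proof in~\cite{pw}. The contribution is a way of combining them in which the divergence is no longer needed.

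Section~\ref{sec:problem} states the model. Section~\ref{sec:results} contains the proof, a comparison with the earlier arguments, and an extension to other noise models. A small example is evaluated in Section~\ref{sec:numerics}.

\section{Problem Formulation}\label{sec:problem}

Following~\cite{mimo}, let the system be
\begin{equation}\label{eq:model}
M:\begin{cases}
x_{k+1}=Ax_k+Bu_k,\\
\hspace{11pt} y_k=Cx_k+e_k,
\end{cases}
\end{equation}
with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^p$, $y_k\in\mathbb{R}^m$, and a fixed initial state $x_0$. The noise vectors $e_k$ are independent and $\mathcal{N}(0,\Sigma_e)$-distributed, with $\Sigma_e$ positive definite. The input is $u_k=0$ before a change time $k^*$, and $u_k=u$ from $k^*$ onward. The attacker knows $M$, $x_0$ and $u$, and observes $Y=\{y_k\}_{k=0}^N$, where $0\leq k^*<N$.

For a sequence $z=\{z_k\}_{k=0}^N$ in $\mathbb{R}^m$, write
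\begin{equation*}
\|z\|^2=\sum_{k=0}^N z_k^\top\Sigma_e^{-1}z_k.
\end{equation*}
When the change time is $k^*$, the density of $Y$ is
\begin{equation}\label{eq:density}
f(y)=c\,\mathrm{e}^{-\|y-\bar y\|^2/2},
\end{equation}
where $\bar y$ is the noise-free output and $c$ is a constant. Neither of them will have to be calculated.

\begin{defi}
An estimator of the change time is a real-valued measurable function $\psi$ of $Y$, which may depend on $M$, $x_0$ and $u$, and whose mean is finite under each change time $k\in\{k^*,\dots,N\}$. Its bias is $g(k)=\mathbb{E}[\psi|k]-k$.
\end{defi}

The variance of $\psi$ is allowed to be infinite, and $A$ does not have to be stable. A privacy guarantee is an answer to the following question.

\begin{prob}\label{prob:main}
Which lower bound on $\mathrm{Var}(\psi|k^*)$ holds for every estimator with bias $g$?
\end{prob}

\section{Main Results}\label{sec:results}

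The answer to Problem~\ref{prob:main} given in~\cite{mimo} is the following.

\begin{thm}[{\cite[Theorem~1]{mimo}}]\label{thm:main}
For the system~\eqref{eq:model}, every estimator $\psi$ with bias $g$ satisfies
\begin{equation}\label{eq:bound}
\mathrm{Var}(\psi|k^*)\geq\max_{\tau}
\frac{(\tau+g(k^*+\tau)-g(k^*))^2}{\mathrm{e}^{u^\top\mathcal{S}(\tau,M)u}-1},
\end{equation}
where $\tau$ ranges over $\{1,\dots,N-k^*\}$, and
\begin{align}
\mathcal{S}(\tau,M)&=\sum_{k=k^*+1}^N\big(C\tilde A(k,\tau)B\big)^\top\Sigma_e^{-1}C\tilde A(k,\tau)B,\label{eq:S}\\
\tilde A(k,\tau)&=\sum_{l=k^*}^{\min(k^*+\tau-1,\,k-1)}A^{k-1-l}.\label{eq:A}
\end{align}
If a denominator in~\eqref{eq:bound} vanishes, then so does its numerator, and the quotient is read as zero.
\end{thm}

\begin{proof}
Fix $\tau$. We may assume that $V=\mathrm{Var}(\psi|k^*)$ is finite. Put $s=u^\top\mathcal{S}(\tau,M)u$ and
\begin{equation*}
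\Delta=\mathbb{E}[\psi|k^*+\tau]-\mathbb{E}[\psi|k^*],
\end{equation*}
so that the quotient in~\eqref{eq:bound} is $\Delta^2/(\mathrm{e}^s-1)$.

An input $u$ at time $l<k$ contributes $CA^{k-1-l}Bu$ to $y_k$. Postponing the step by $\tau$ removes the inputs at times $k^*,\dots,k^*+\tau-1$. It therefore turns $Y$ into $Y-d$, where $d_k=C\tilde A(k,\tau)Bu$ (zero for $k\leq k^*$) and $\|d\|^2=s$.

Let $f_j(y)=f(y+jd)$ for $j=0,1,2$. All three are probability densities, and $f_0$ and $f_1$ are those of $Y$ under the change times $k^*$ and $k^*+\tau$. By~\eqref{eq:density} and the parallelogram law, $\|z\|^2+\|z+2d\|^2=2\|z+d\|^2+2s$, we have
\begin{equation}\label{eq:three}
f_1^2=\mathrm{e}^sf_0f_2.
\end{equation}
Hence, by the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:point}
2|ah|f_1\leq h^2f_0+a^2\mathrm{e}^sf_2\quad\text{for all }a,h\in\mathbb{R}.
\end{equation}
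Insert $h=\psi(y)-\mathbb{E}[\psi|k^*]+a$, which has mean $\Delta+a$ under $f_1$ and second moment $V+a^2$ under $f_0$. Integrating over $y$ gives $2a(\Delta+a)\leq V+a^2+a^2\mathrm{e}^s$, that is,
\begin{equation}\label{eq:quad}
V\geq 2a\Delta-a^2(\mathrm{e}^s-1).
\end{equation}
If $s>0$, the choice $a=\Delta/(\mathrm{e}^s-1)$ gives $V\geq\Delta^2/(\mathrm{e}^s-1)$. If $s=0$, then $d=0$, and so $\Delta=0$.
\end{proof}

The density $f_2$ need not belong to any change time. This causes no difficulty, because the estimator is never integrated against it.

In~\cite{mimo}, the case $s=0$ is interpreted as an infinite lower bound for unbiased estimators. The last sentence of the proof covers this reading: unbiasedness would give $\Delta=\tau\neq0$, so no unbiased estimator exists in that case.

\subsection{Relation to the Earlier Proofs}

Every proof mentioned above needs the translation $d$. From there, a self-contained version of the textbook argument
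\begin{enumerate}
\item forms the likelihood ratio $L=f_1/f_0$,
\item rewrites $\Delta$ as the covariance of $\psi$ and $L$ under $f_0$,
\item applies the Cauchy-Schwarz inequality, and
\item evaluates $\mathrm{Var}(L|k^*)$ as a Gaussian integral.
\end{enumerate}
The variational proof~\cite{pw} replaces the second and third steps, but still needs the fourth. That step takes up most of the appendix of~\cite{mimo}. It can be shortened by rotating the coordinates, as in~\cite{chaudhuri}, or by quoting the Gaussian moment generating function.

In the proof of Theorem~\ref{thm:main}, the scalar inequality~\eqref{eq:point} takes the place of these four steps. The constant $\mathrm{e}^s$ is identified before any integration, and the only integrals are the mean of $\psi$, its variance, and the total mass of a density. Each of them is known by definition.

The proof shortens the classical argument, and does not rest on a new principle. The difference between the two sides of~\eqref{eq:point} is $f_0(|h|-|a|L)^2$, the kind of square from which the Cauchy-Schwarz inequality is derived. Likewise, $f_2$ is implicit in~\cite{mimo}, where its mean emerges under the name $G$ when the square is completed. Introducing $f_2$ at the start is what makes that calculation unnecessary.

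\subsection{Other Noise Models}

Gaussianity entered only through~\eqref{eq:three}, and~\eqref{eq:point} needs only the inequality $f_1^2\leq\mathrm{e}^sf_0f_2$. The same proof therefore gives a bound when the noise density is not known exactly, or when process noise is present. Both situations are raised in the conclusions of~\cite{mimo}.

\begin{cor}\label{cor:noise}
In~\eqref{eq:model}, let the $e_k$ instead be independent with densities $\mathrm{e}^{-\phi_k}$, where $\phi_k:\mathbb{R}^m\to\mathbb{R}$ is twice continuously differentiable and $\nabla^2\phi_k\preceq H$ everywhere, for a positive definite matrix $H$. Let the state equation be $x_{k+1}=Ax_k+Bu_k+w_k$, where $W=\{w_k\}$ is independent of $\{e_k\}$ and its distribution does not depend on the change time. Then Theorem~\ref{thm:main} holds with $H$ in place of $\Sigma_e^{-1}$ in~\eqref{eq:S}.
\end{cor}

\begin{proof}
The translation $d$ is unchanged, and now $s=\sum_kd_k^\top Hd_k$. The function $\frac12z^\top Hz-\phi_k(z)$ is convex, so
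\begin{equation*}
\phi_k(z)+\phi_k(z+2d_k)-2\phi_k(z+d_k)\leq d_k^\top Hd_k
\end{equation*}
for all $z\in\mathbb{R}^m$. Let $f$ be the conditional density of $Y$ given $W$ under the change time $k^*$, and define $f_j$ as before. Summing over $k$ gives $f_1^2\leq\mathrm{e}^sf_0f_2$, so~\eqref{eq:point} holds for every value of $W$. Insert the same $h$, and integrate over $y$ and over the distribution of $W$. This gives~\eqref{eq:quad}, and the proof ends as before.
\end{proof}

The corollary shows that process noise preserves the guarantee, but it does not measure the additional privacy that such noise may bring. The link between Hessian bounds and translations of a density is known. Altschuler and Chewi~\cite{ac} prove sharp forms of Wang's shift Harnack inequalities~\cite{wang} under a two-sided Hessian bound, which in particular control the $\chi^2$-divergence between $\mathrm{e}^{-\phi_k}$ and its translates. To our recollection, a Hessian bound is also combined with the unit mass of a translated density in~\cite{negrea}, to show concentration of the score.

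\section{Numerical Results}\label{sec:numerics}

The bounds can be evaluated by hand for a two-channel delay, where $A=0$ and $B=C=I_2$. Let $u^\top u=\ln2$ and $N-k^*=4$, and consider unbiased estimators. Here, $d_k=u$ for $k^*<k\leq k^*+\tau$, and $d_k=0$ otherwise.

Gaussian noise with $\Sigma_e=I_2$ gives $s=\tau\ln2$. For comparison, let the noise components be independent and logistic with unit variance. Their negative log-density is $2\ln\cosh(\pi z/\sqrt{12})$ plus a constant, and its second derivative is at most $\pi^2/6$. Corollary~\ref{cor:noise} thus applies with $s=(\pi^2/6)\tau\ln2$. Table~\ref{tab:example} lists the resulting quotients. The guaranteed variance is $4/3$ in the Gaussian case and about $0.47$ in the logistic case. Since both numbers are lower bounds, they do not rank the two noise models.

\begin{table}[t]
\centering
\caption{The quotient $\tau^2/(\mathrm{e}^s-1)$ for the two-channel delay.}
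\label{tab:example}
\begin{tabular}{|c|c|c|c|c|}\hline
Noise & $\tau=1$ & $\tau=2$ & $\tau=3$ & $\tau=4$\\\hline
Gaussian & 1.000 & 1.333 & 1.286 & 1.067\\
Logistic & 0.470 & 0.456 & 0.304 & 0.169\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

The change-time bound of~\cite{mimo} was obtained by integrating one inequality between three translates of the output density. The argument covers every bias and needs no result from estimation theory. Since it uses only an upper bound on the second differences of the negative log-density, it also covers the smooth non-Gaussian noise of Corollary~\ref{cor:noise}. Noise with bounded support falls outside that corollary and is left for future work.

\end{document}
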